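# A short proof of the steady-state mean formula for linear PDMPs with two families of resets, with a corrected convergence criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soltani and Singh gave a formula for the steady-state mean of a linear system with affine resets at Poisson times and at renewal times. They also stated that this mean is finite exactly when a one-cycle matrix has spectral radius below one. We restore a missing rate factor and give a short proof of the formula, valid whenever the limit exists and the formula is defined. The spectral criterion, as stated, is false in both directions. It is exact for convergence to a limit independent of the initial state when time is counted in renewals. In continuous time it is sufficient for cone-preserving systems, and a determinant condition replaces it for general systems. Under one further moment assumption these conditions are also necessary, the latter for means resolved by the time since the last renewal. The same argument proves a corrected form of the second-moment theorem.

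## I. INTRODUCTION

Piecewise-deterministic Markov processes (PDMPs) describe systems whose smooth motion is interrupted by random events. When both the motion and the resets are affine, their moments can be computed exactly. Soltani and Singh [1] did so for two families of resets, one Poisson and one with generally distributed intervals. Their main theorem consists of a formula for the steady-state mean and an eigenvalue test for its finiteness. Their proof assumes a stationary joint density for the state and a timer, and extracts the formula from its forward Kolmogorov equation. It does not establish the test.

Several earlier works are close to this one. The single-family case is treated in [2], by following the state from reset to reset and averaging over the timer. Theorem 1(b) below adapts that argument. Antunes, Hespanha and Silvestre [3], [4] introduced Volterra equations for such moments, with eigenvalue and frequency-domain tests for mean-square stability. Ogura and Martin [5] characterized the mean stability of unforced regenerative systems with bounded cycles by a spectral radius, for positive systems or even moments. Assefa, Keller-Ressel and Palmowski [6] obtained a matrix renewal equation for finite-time moments under affine resetting. Our use of renewal equations and of positivity comes from these works.

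The simplification here is to start the system at the fixed point of its mean one-cycle map. The mean then solves a renewal equation with a *scalar* kernel, and the displacement caused by the first cycle averages to zero. The formula follows without a joint density, a partial differential equation or a matrix renewal theorem. The eigenvalue test cannot be proved as printed, since two elementary examples refute it, so we prove corrected versions. We describe the model, state the results, and apply them to the protein example of [1]. The proofs are in the Appendix.

## II. MODEL FORMULATION

The state $x(t)\in\mathbb R^n$ is right-continuous, and $\langle\cdot\rangle$ denotes expectation. The model of [1] has three parts.

1. **Flow.** Between events, $\dot x=\hat a+Ax$.

2. **Poisson resets.** At rate $h_1$, the state jumps to $J_1x+R_1$.

3. **Renewal resets.** These occur at $t_k=T_1+\dots+T_k$. The $T_k$ are independent copies of a variable $T>0$ with density $f$, and are independent of the Poisson events. Given the past and all event times, the state after the reset has mean $J_2x+R_2$ and covariance
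$$Q_2xx^\top Q_2^\top+B_2xC_2^\top+C_2x^\top B_2^\top+D_2 .$$

We set $t_0=0$. The initial state $x_0$ ranges over an invariant set with nonempty interior, such as $\mathbb R^n$ or the nonnegative orthant.

## III. DERIVING THE MOMENTS

Let $\tau(t)$ be the time since the last renewal, and let $S(t)=\mathbb P(T>t)$. The symbol $\tau$ alone denotes the equilibrium timer, with density $p(u)=S(u)/\langle T\rangle$. We write $\rho$ for the spectral radius.

### A. Steady-state mean

Define
$$\bar A=A+h_1(J_1-I),\qquad \bar a=\hat a+h_1R_1 .$$
The factor $h_1$ in $\bar a$ is missing from [1, Eq. (11)], although the protein example there includes it. The averaged flow, and that flow followed by a renewal reset, are
$$\phi_t(x)=e^{\bar At}x+e^{\bar At}\int_0^te^{-\bar Ar}\bar a\,dr,\qquad \psi_t(x)=J_2\phi_t(x)+R_2 .$$
Indeed, the conditional mean $y(t)=\langle x(t)\mid T_1,T_2,\dots\rangle$ satisfies (Appendix A)
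$$y(t_k+u)=\phi_u(y(t_k))\quad(0\le u<T_{k+1}),\qquad y(t_{k+1})=\psi_{T_{k+1}}(y(t_k)). \tag{1}$$

Our standing assumption says only that the timer averages in the formula below converge absolutely:
$$\langle T\rangle<\infty,\qquad \langle|\phi_\tau(x)|\rangle<\infty\quad\text{for all }x\in\mathbb R^n. \tag{H}$$
The mean one-cycle map is then well defined. It is $\langle\psi_T(x)\rangle=Mx+\beta$, where
$$M=J_2\langle e^{\bar AT}\rangle,\qquad \beta=\langle\psi_T(0)\rangle .$$
If $I-M$ is invertible, its fixed point is $v=(I-M)^{-1}\beta$. The formula of [1] is $\bar x=\langle\phi_\tau(v)\rangle$, that is,
$$\begin{aligned}\bar x={}&\langle e^{\bar A\tau}\rangle\big(I-J_2\langle e^{\bar AT}\rangle\big)^{-1}\Big(R_2+J_2\Big\langle e^{\bar AT}\int_0^Te^{-\bar Ar}\bar a\,dr\Big\rangle\Big)\\&+\Big\langle e^{\bar A\tau}\int_0^\tau e^{-\bar Ar}\bar a\,dr\Big\rangle .\end{aligned}\tag{2}$$

**Theorem 1.** *Assume (H).*

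*(a) Let $I-M$ be invertible, as it is when $\rho(M)<1$. For any initial state for which $\lim_{t\to\infty}\langle x(t)\rangle$ exists, this limit is $\bar x$.*

*(b) The timer-conditioned means $\langle y(t_k+u)\mid T_{k+1}>u\rangle$, for $S(u)>0$, converge as $k\to\infty$ to limits independent of $x_0$ if and only if $\rho(M)<1$. The limits are then $\phi_u(v)$, and their average over the equilibrium timer is $\bar x$.*

Part (b) follows by iterating $x\mapsto Mx+\beta$. For part (a), we condition on the first renewal and use $\langle\psi_T(v)-v\rangle=0$. Appendix B gives the details.

Theorem 1 of [1] asserts that $\rho(M)<1$ is also equivalent to finiteness of the limit as $t\to\infty$. Both implications fail. In the next two examples $f(t)=te^{-t}$, the Poisson resets do nothing, there is no reset noise, and (H) holds.

**Example 1 (not sufficient).** Take $\hat a=R_2=0$, $J_2=I$ and
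$$A=\begin{bmatrix}1/2&-1\\1&1/2\end{bmatrix}.$$
Since $\langle e^{zT}\rangle=(1-z)^{-2}$, the eigenvalues of $M$ are $(\tfrac12\pm i)^{-2}$, so $\rho(M)=4/5$. Yet $x(t)$ is deterministic, with $|x(t)|=e^{t/2}|x_0|$.

**Example 2 (not necessary).** Take $n=1$, $A=\hat a=0$, $J_2=-2$ and $R_2=3$, so $\rho(M)=2$. Each renewal multiplies $x-1$ by $-2$, and the renewals are every second point of a unit-rate Poisson process. Summing over the Poisson probabilities gives
$$\langle x(t)\rangle=1+(x_0-1)e^{-t}\Big(\cos\sqrt2t+\tfrac1{\sqrt2}\sin\sqrt2t\Big)\longrightarrow1=\bar x .$$

We now give the correct conditions in continuous time. A *proper cone* is a closed convex cone with nonempty interior that contains no line. Call the system *positive* if $J_2$ and all $e^{\bar At}$, $t\ge0$, preserve a common proper cone. This holds, for example, if the entries of $J_2$ and the off-diagonal entries of $\bar A$ are nonnegative. Put
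$$M(s)=J_2\langle e^{-sT}e^{\bar AT}\rangle,\qquad\text{so that } M(0)=M.$$
The converse statements need one more assumption:
$$\langle T\,\|e^{\bar AT}\|\rangle<\infty. \tag{H$'$}$$

**Theorem 2.** *Assume (H).*

*(a) Let the system be positive. If $\rho(M)<1$, then $\langle x(t)\rangle\to\bar x$ for every $x_0$. Conversely, under (H′), convergence of $\langle x(t)\rangle$ to a limit independent of $x_0$ implies $\rho(M)<1$.*

*(b) Let the system be arbitrary. If*
$$\det(I-M(s))\ne0\quad\text{whenever }\operatorname{Re}s\ge0, \tag{3}$$
*then, for every $x_0$ and every $r\in(0,\infty]$,*
$$\langle x(t)\mathbf 1_{\{\tau(t)\le r\}}\rangle\longrightarrow\int_0^r\phi_u(v)p(u)\,du. \tag{4}$$
*In particular $\langle x(t)\rangle\to\bar x$. Conversely, under (H′), if for every $r$ the left side of (4) has a limit independent of $x_0$, then (3) holds.*

Convergence follows by applying the key renewal theorem to the equation already used for Theorem 1(a). One integral identity gives both converses. See Appendix C.

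### B. Steady-state second moments

As in [1], stack $x$ and $\operatorname{vec}(xx^\top)$ into a vector $\mu$. Expanding $xx^\top$ along the flow and at both kinds of reset shows that $\mu$ also evolves affinely in conditional mean. The counterparts of $\bar A,\bar a,J_2,R_2$ are
$$\bar A_\mu=\begin{bmatrix}\bar A&0\\G&\bar A_2\end{bmatrix},\quad \bar a_\mu=\begin{bmatrix}\bar a\\h_1R_1\otimes R_1\end{bmatrix},\quad J_\mu=\begin{bmatrix}J_2&0\\E&\mathcal J\end{bmatrix},\quad R_\mu=\begin{bmatrix}R_2\\\operatorname{vec}(D_2+R_2R_2^\top)\end{bmatrix}, \tag{5}$$
where
$$\begin{aligned}
\bar A_2&=I\otimes A+A\otimes I+h_1(J_1\otimes J_1-I\otimes I),\\
\mathcal J&=J_2\otimes J_2+Q_2\otimes Q_2,\\
G&=I\otimes\hat a+\hat a\otimes I+h_1(J_1\otimes R_1+R_1\otimes J_1),\\
E&=J_2\otimes R_2+R_2\otimes J_2+B_2\otimes C_2+C_2\otimes B_2 .
\end{aligned}$$
The Poisson cross terms in $G$ are absent from [1, Eq. (19)]. The test matrix printed in [1, Theorem 2] has factors of incompatible sizes, and we replace it by
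$$M_2=\mathcal J\langle e^{\bar A_2T}\rangle .$$

**Theorem 3.** *Assume (H) for the data (5). If $\rho(M_2)<1$, then for every $x_0$ the vector $\langle\mu(t)\rangle$ converges to (2) evaluated with the data (5). Conversely, if $\langle T\|e^{\bar A_2T}\|\rangle<\infty$ and $\langle x(t)x(t)^\top\rangle$ has a limit independent of $x_0$, then $\rho(M_2)<1$.*

The eigenvalue test is valid here because $\mathcal J$ and $e^{\bar A_2t}$ always preserve the cone of positive semidefinite matrices. No separate stability assumption on the mean is needed (Appendix D).

## IV. APPLICATION TO PROTEIN COPY NUMBERS

In the example of [1], a protein is made in bursts of size $U$ at rate $h_1$ and decays at rate $\gamma>0$. At cell division its level is replaced by a nonnegative variable with mean $x/2$ and variance $bx$. Thus $\bar A=-\gamma$, $\bar a=h_1U$, $J_2=1/2$ and $R_2=0$.

The eigenvalues of $\bar A_\mu$ are $-\gamma$ and $-2\gamma$, so (H) reduces to $\langle T\rangle<\infty$. Also $M_2=\langle e^{-2\gamma T}\rangle/4<1$. By Theorem 3, the first two moments converge for every cell-cycle density with finite mean.

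With $\theta=\langle e^{-\gamma T}\rangle$ we have
$$v=\frac{h_1U}{\gamma}\,\frac{1-\theta}{2-\theta},\qquad \langle e^{-\gamma\tau}\rangle=\frac{1-\theta}{\gamma\langle T\rangle}.$$
Hence
$$\bar x=\frac{h_1U}{\gamma}-\frac{h_1U}{\gamma^2\langle T\rangle}\,\frac{1-\theta}{2-\theta},$$
which agrees with [1, Eq. (35)].

## V. CONCLUSION

The steady-state mean is obtained by running the averaged flow from the fixed point of the mean one-cycle map, for a time distributed as the equilibrium timer. One conditioning step leads to this formula. The eigenvalue test of [1] governs convergence from renewal to renewal. Under the stated moment assumptions, it also governs continuous-time convergence for positive systems and for second moments. For general means it fails, and (3) takes its place.

## APPENDIX

### A. Averaging out the Poisson resets

Condition on $T_1,T_2,\dots$. Between renewals, events arrive at rate $h_1$ and add $(J_1-I)x+R_1$ to the state. Therefore
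$$\dot y=\hat a+Ay+h_1\big((J_1-I)y+R_1\big)=\bar Ay+\bar a .$$
At a renewal, $y$ becomes $J_2y+R_2$. This is (1), which we use to define $y$ for every starting point in $\mathbb R^n$.

Two routine bounds justify the expectations used here and below.

*Growth.* For some $C\ge1$, the flow multiplies $1+|x|^2$ by at most $e^{Ct}$, and each reset multiplies its conditional mean by at most $C$. The numbers $N_1(t)$ and $N_2(t)$ of Poisson and renewal events up to time $t$ satisfy
$$\langle C^{N_1(t)}\rangle=e^{h_1(C-1)t},\qquad \langle C^{N_2(t)}\rangle\le e^{\lambda t}\sum_{k\ge0}\big(C\langle e^{-\lambda T}\rangle\big)^k .$$
The series converges for large $\lambda$. So $\langle|x(t)|^2\rangle$, and likewise $\langle|y(t)|^2\rangle$, grows at most exponentially.

*Tails.* Call a function on $[0,\infty)$ *transient* if it is bounded, integrable and tends to zero. We have
$$\max_{t\le T}|\phi_t(x)|\le Y:=|x|+\int_0^T|\bar A\phi_t(x)+\bar a|\,dt ,$$
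and $\langle Y\rangle<\infty$ by (H). Hence $f(t)\phi_t(x)$ is integrable. The function $S(t)\phi_t(x)$ is transient, since it is integrable by (H) and bounded by $\langle Y\mathbf 1_{\{T>t\}}\rangle$. Taking differences in $x$ gives both statements with $e^{\bar At}$ in place of $\phi_t(x)$.

### B. Proof of Theorem 1

*Part (b).* Since $T_{k+1}$ is independent of $y(t_k)$, equation (1) shows that $m_k=\langle y(t_k)\rangle$ satisfies
$$m_{k+1}=Mm_k+\beta,\qquad \langle y(t_k+u)\mid T_{k+1}>u\rangle=\phi_u(m_k).$$
If $\rho(M)<1$, then $m_k-v=M^k(x_0-v)\to0$. Conversely, a common limit at $u=0$ forces $M^k(x_0-x_0')\to0$ for all initial states $x_0,x_0'$. These differences span $\mathbb R^n$, so $\rho(M)<1$.

*Part (a).* Let $m(t,x)$ be the mean of $y(t)$ started from $x$. It is affine in $x$, and we call its linear part $\Psi(t)$. Conditioning on $T_1$ gives
$$m(t,x)=S(t)\phi_t(x)+\int_0^tm(t-u,\psi_u(x))f(u)\,du .$$
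Take the linear part of this identity, and also evaluate it at $x=v$. With $z(t)=m(t,v)$ and $*$ denoting convolution on $[0,\infty)$, the results are
$$\Psi=P+\Psi*K, \tag{6}$$
$$z=q+\Psi*\eta+f*z, \tag{7}$$
where
$$P(t)=S(t)e^{\bar At},\quad K(t)=f(t)J_2e^{\bar At},\quad q(t)=S(t)\phi_t(v),\quad \eta(t)=f(t)\big(\psi_t(v)-v\big).$$
These four functions are integrable, and the choice of $v$ gives
$$\int_0^\infty\eta=0,\qquad \int_0^\infty q=\langle T\rangle\bar x. \tag{8}$$

Write a tilde for the Laplace transform, so that $\tilde K(s)=M(s)$. For large $s$, equations (6) and (7) give
$$\tilde m(s,x_0)=\frac{\tilde q(s)}{1-\tilde f(s)}+\tilde P(s)\big(I-M(s)\big)^{-1}\Big(x_0-v+\frac{\tilde\eta(s)}{1-\tilde f(s)}\Big).$$
If $m(t,x_0)$ converges, both sides are meromorphic on $\operatorname{Re}s>0$, so the identity holds there. Multiply by $s$ and let $s\downarrow0$. The left side tends to $\lim_t m(t,x_0)$. On the right, $\tilde P(s)(I-M(s))^{-1}$ stays bounded and $s/(1-\tilde f(s))\to1/\langle T\rangle$. By (8), the right side tends to $\bar x$. ∎

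### C. Proof of Theorem 2

We use three classical results. The third is needed only for part (b).

- **Key renewal theorem** [7, Secs. V.2 and VI.1]. Let $f$ be a probability density on $(0,\infty)$ with finite mean $\langle T\rangle$, and let $g$ be transient. A locally bounded solution of $z=g+f*z$ tends to $\int_0^\infty g/\langle T\rangle$.
- **Perron–Frobenius theorem** [8, Ch. 1]. A matrix $M$ preserving a proper cone has an eigenvector in that cone with eigenvalue $\rho(M)$.
- **Paley–Wiener theorem** [9, Ch. 2, Thm. 4.1]. If $K$ is an integrable matrix function on $[0,\infty)$ and $\det(I-\tilde K(s))\neq0$ for $\operatorname{Re}s\ge0$, then $K$ has an *integrable resolvent*, meaning an integrable $\Gamma$ with $\Gamma=K+K*\Gamma$.

Inserting $\mathbf 1_{\{\tau(t)\le r\}}$ into the definition of $m$ only replaces $S$ by $S\mathbf 1_{[0,r]}$ in $P$ and $q$. Thus (6) and (7) cover every $r$. Equation (6) does not require $I-M$ to be invertible.

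*Sufficiency.* Suppose $K$ has an integrable resolvent $\Gamma$. Integrating its equation gives $(I-M)(I+\int\Gamma)=I$, so $v$ exists. Convolving (6) with $\Gamma$ on the right gives $\Psi=P+P*\Gamma$.

By dominated convergence, convolution with an integrable function preserves transience. So $\Psi$ and $q+\Psi*\eta$ are transient. Moreover $\int\Psi*\eta=\int\Psi\int\eta=0$. The key renewal theorem, applied to each coordinate of (7), now yields
$$m(t,x_0)=z(t)+\Psi(t)(x_0-v)\longrightarrow\frac1{\langle T\rangle}\int_0^\infty q .$$
This is (4).

In part (b), the Paley–Wiener theorem supplies $\Gamma$. In part (a) we construct it directly. Choose $\xi$ in the interior of the cone, and a linear functional $\ell$ that is positive on all nonzero vectors of the cone. Every cone-preserving matrix $B$ satisfies $\|B\|\le c\,\ell(B\xi)$ for a fixed $c$. This follows by compactness, because $\ell(B\xi)=0$ forces $B\xi=0$ and hence $B=0$. The convolution powers of $K$ therefore satisfy
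$$\int_0^\infty\|K^{*k}\|\le c\,\ell(M^k\xi).$$
If $\rho(M)<1$, then $\Gamma=\sum_{k\ge1}K^{*k}$ is an integrable resolvent.

*Necessity.* A limit independent of $x_0$ forces $\Psi(t)\to0$. Fix $s$ with $\operatorname{Re}s\ge0$. Put $Z(L)=\int_0^Le^{-st}\Psi(t)\,dt$ for $L\ge0$, and $Z(L)=0$ for $L<0$. Multiplying (6) by $e^{-st}$ and integrating gives
$$\int_0^Le^{-st}P(t)\,dt+Z(L)\big(M(s)-I\big)=\int_0^\infty\big(Z(L)-Z(L-u)\big)e^{-su}K(u)\,du. \tag{9}$$
As $L\to\infty$, the difference $Z(L)-Z(L-u)$ tends to zero and is bounded by $u\sup\|\Psi\|$. By (H′) and dominated convergence, the right side of (9) tends to zero.

For part (a), take $s=0$ and $r=\infty$. Let $w\neq0$ lie in the cone with $Mw=\rho(M)w$. Then
$$\int_0^L\ell(P(t)w)\,dt+(\rho(M)-1)\,\ell(Z(L)w)\longrightarrow0 .$$
The first term is positive and nondecreasing. Also $\ell(Z(L)w)\ge0$, since $\Psi(t)$ is an average of products of cone-preserving matrices. Hence $\rho(M)<1$.

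For part (b), suppose $M(s)w=w$. Then (9) gives $\int_0^re^{-st}S(t)e^{\bar At}w\,dt=0$ for every $r>0$. Dividing by $r$ and letting $r\downarrow0$ gives $w=0$. This proves (3). ∎

### D. Proof of Theorem 3

The argument of Appendix A applies to $\mu$, so its conditional mean obeys (1) with the data (5). Identify $\mathbb R^{n^2}$ with $n\times n$ matrices. Then
$$\bar A_2X=\bar AX+X\bar A^\top+h_1(J_1-I)X(J_1-I)^\top .$$
By iterated variation of constants, $e^{\bar A_2t}X$ equals $e^{\bar At}Xe^{\bar A^\top t}$ plus a series of integrals of terms $BXB^\top$ with $B$ real. Thus $e^{\bar A_2t}$ and $\mathcal J$ preserve the semidefinite order, also on complex Hermitian matrices. With $F=J_2e^{\bar AT}$ we get
$$\langle FXF^\top\rangle\preceq M_2X\qquad\text{for }X\succeq0. \tag{10}$$

If $-I\preceq X\preceq I$, then $M_2^kX$ lies between $\pm M_2^kI$. Such $X$ span all complex matrices, so $\rho(M_2)<1$ is equivalent to $M_2^kI\to0$. We may therefore restrict the second block to real symmetric matrices, where the semidefinite cone is proper.

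*Sufficiency.* The kernel $f(t)J_\mu e^{\bar A_\mu t}$ is block lower triangular. Call its diagonal blocks $K,K_2$ and its lower block $K_{21}$. By the cone argument of Appendix C, $K_2$ has an integrable resolvent $\Gamma_2$.

Let $\Pi_k$ be a product of $k$ independent copies of $F$. Iterating (10) gives $\langle\Pi_k\Pi_k^\top\rangle\preceq M_2^kI$, so
$$\int_0^\infty\|K^{*k}\|\le\langle\|\Pi_k\|\rangle\le\big(\operatorname{tr}(M_2^kI)\big)^{1/2}.$$
This is summable, so $K$ has an integrable resolvent $\Gamma_1$.

The full kernel then has an integrable resolvent, with diagonal blocks $\Gamma_1,\Gamma_2$ and lower block $(\delta+\Gamma_2)*K_{21}*(\delta+\Gamma_1)$. Here $\delta$ is the identity for convolution. The sufficiency argument of Appendix C gives the stated limit.

*Necessity.* The matrix $\langle x(t)x(t)^\top\rangle$ is a polynomial of degree at most two in $x_0$. Its quadratic part is $\Psi_2(t)(x_0x_0^\top)$, where $\Psi_2$ is the function $\Psi$ for the pair $(\bar A_2,\mathcal J)$. Convergence to a constant on a set with nonempty interior forces this quadratic part to tend to zero. So $\Psi_2(t)\to0$ on symmetric matrices, and the necessity argument for Theorem 2(a) gives $\rho(M_2)<1$. ∎
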